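\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\X{\mathcal{X}}
\def\Cs{\mathcal{C}}
\def\Ds{\mathcal{D}}
\def\Ls{\mathcal{L}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\yh{\widehat{y}}
\def\yt{\widetilde{y}}

\begin{document}
\title{\bf The Capacity of the Polyak--\L ojasiewicz Condition\\ and the Limits of Learning with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning with a fraction $\gamma$ of random labels has been analyzed by assuming that the model has gradients of norm at most $G$ and that its clean square loss satisfies the Polyak--\L ojasiewicz (PL) condition with constant $\mu$ and minimum zero. We determine how much these assumptions can deliver. Let $r=G^2/\mu$. We first show that a model, however large and nonlinear, satisfies them for at most $2^r$ labelings of a given input distribution. This follows from a sharp entropy inequality. We then show that the minimax test error from $N$ noisy examples lies between $e^{-u}/(38\sqrt{1+u})$ and $e^{1-u}$, where $u$ is explicit and of order $(1-\gamma)^2N/r$. Exact recovery of the clean labeling has a sharp phase transition at $u=\log r$. These bounds treat the input distribution as known. If it is unknown and the clean loss is smooth, the same exponent is attained once $N$ exceeds a polynomial that does not depend on $\gamma$ or on the dimension.
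\end{abstract}

\section{Introduction}
Large models trained on partly mislabeled data often predict the clean labels well before they start to fit the noise~\citep{arpit}. To explain this, \citet{xu} consider a simple setting. The clean label is a deterministic sign, a fraction $\gamma$ of the training labels are replaced by fair coins, and the model is fitted with the square loss. They make no assumption on the size of the model. Instead, its gradient is bounded by $G$, and the clean population loss satisfies the PL condition with constant $\mu$ and minimum zero. For $L$-smooth losses and $m$ clean examples, their analysis of stochastic gradient descent (SGD) ends with a clean loss of order
\begin{equation}\label{eq:old}
\frac{LG^2\log m}{(1-\gamma)\mu^2m}.
\end{equation}
They also propose a phase transition in $\gamma$, supported by a sufficient condition on one side of it.

We ask for the best rate that any learner can have under these assumptions, and for the noise level at which learning stops. Both turn out to depend on the model only through $r=G^2/\mu$. Our first result is a {\bf capacity bound}: for a fixed model and input distribution, at most $2^r$ labelings have a PL loss. More precisely, these labelings obey the same entropy inequality as the $r$-dimensional Boolean cube. Our second result is the {\bf exact exponent} of the minimax error. With $N$ examples, put
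\begin{equation}\label{eq:u}
I=1-\sqrt{\gamma(2-\gamma)},\qquad u=-N\log(1-I/r).
\end{equation}
For $r\ge2$, $u$ is of order $(1-\gamma)^2N/r=(1-\gamma)m/r$, so (\ref{eq:old}) is of order $(L/\mu)(\log m)/u$. We show that the optimal error is $e^{-u}$, up to a factor $O(\sqrt{1+u})$. Our third result is a two-sided {\bf phase transition}: the clean labeling can be recovered exactly above $NI=r\log r$, and in general it cannot be recovered below. The lower bounds come from a simple example built on the cube. Most of the work goes into proving that no nonlinear model is harder.

Earlier guarantees under the PL condition decay polynomially in $N$ when labels are noisy, whether they come from optimization~\citep{karimi} or from stability~\citep{charles,zhu}. Linear convergence of SGD is known under interpolation~\citep{vaswani}, which random labels rule out at the population level. Exponential decay of classification error under bounded label noise is known for kernel methods~\citep{kb,prb}, and minimax rates are known for classes of given VC dimension~\citep{massart}. Those results assume a bound on the complexity of the class. We derive such a bound from the optimization hypothesis, and its sharp constant is what gives the exact exponent. To our knowledge, neither the capacity bound nor this exponent was known.

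Several of our tools have precedents. The variance of the gradient over a random target is used to prove hardness by \citet{sss}, following the statistical query bounds of \citet{blum}. \citet{malach} study what the success of gradient descent implies about tangent kernels. For linear models, our count reduces to the observation of \citet{odlyzko} that a $k$-dimensional subspace contains at most $2^k$ sign vectors. The passage from covariance bounds for a family of measures to an entropy inequality is in the spirit of entropic independence~\citep{anari,cheneldan}, and we use the duality between entropy subadditivity and Brascamp--Lieb inequalities~\citep{carlen}. The reduction of an exact minimax exponent to testing a single label parallels \citet{zhangzhou}. For unknown input distributions we also use sample compression~\citep{lw}.

\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\P)$, where $\P$ is the distribution of the input $x\in\X$. Logarithms are natural, $H$ is Shannon entropy, and $\Var Z=\E\|Z-\E Z\|^2$ for a random vector $Z$.

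A \emph{labeling} is a measurable map $g:\X\to\{-1,+1\}$. The distance between labelings is $\rho(g,g')=\P(g\ne g')$, and labelings at distance zero are identified. A \emph{model} is a real function $f(x;\theta)$ that is measurable in $x$ and continuously differentiable in $\theta\in\R^d$. Its loss on a labeling $g$ is
\[
\Ls_g(\theta)=\tfrac12\E_x\big[(f(x;\theta)-g(x))^2\big].
\]
The clean labeling is $y$, and $\Ls_a=\Ls_y$ is the clean loss.

The learner knows $f$ and sees $N$ independent examples $(x_i,\yt_i)$ with $x_i\sim\P$. With probability $1-\gamma$ the label $\yt_i$ is $y(x_i)$, and otherwise it is a uniform sign. Here $0\le\gamma<1$. Thus $m=(1-\gamma)N$, which \citet{xu} hold fixed, is for us the expected number of clean examples. The learner returns a labeling $\yh$, whose test error is $\rho(\yh,y)$.

\begin{definition}
A labeling $g$ is $\mu$-PL if $\|\nabla\Ls_g(\theta)\|^2\ge2\mu\Ls_g(\theta)$ for all $\theta\in\R^d$. The set of $\mu$-PL labelings is denoted by $\Cs$. It depends only on $f$, $\P$ and $\mu$.
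\end{definition}
This is the PL condition with optimal value zero, also called PL$^*$~\citep{lzb}.

\begin{ass}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] For all $x$ and $\theta$, $\|\nabla f(x;\theta)\|\le G$. At an initial point $\theta_0$, $|f(x;\theta_0)|\le F$ for all $x$.
\item[(ii)] The clean labeling $y$ is $\mu$-PL.
\end{itemize}
\end{ass}
Throughout, $r=G^2/\mu$, and $I$ and $u$ are given by (\ref{eq:u}). \citet{xu} also require smoothness and the PL condition for $\Ls_b(\theta)=\frac12\E_x f(x;\theta)^2$. Our lower bound example has both properties. They further bound $f$ and the stochastic gradients for all $\theta$. Such bounds conflict with a global PL condition~\citep{retro} and must be read on the region that the algorithm visits, so we bound $f$ only at $\theta_0$.

\section{Main Results}
We begin with the size of $\Cs$, then derive the optimal rate, and finally locate the phase transition.

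\subsection{How many labelings can be PL}
\begin{thm}\label{thm:cap}
Under Assumption~\ref{ass}(i), $|\Cs|\le2^r$, and distinct members of $\Cs$ are at distance at least $1/r$. If $g$ is a random member of $\Cs$ with any law $\pi$, then
\begin{equation}\label{eq:ent}
H(\pi)\le r\,\E_x\big[H(g(x))\big],
\end{equation}
where $H(g(x))$ is the entropy of the label of a fixed input $x$. For every labeling $g_0$ and every $z>0$,
\begin{equation}\label{eq:enum}
\sum_{g\in\Cs}z^{\,r\rho(g,g_0)}\le(1+z)^r.
\end{equation}
\end{thm}
\noindent{\bf Remark.} For integer $r$ every part of the theorem is sharp. Take $\P$ uniform on $\{1,\dots,r\}$ and $f(j;\theta)=G\theta_j$. All $2^r$ labelings are then $\mu$-PL, (\ref{eq:ent}) is an equality for product laws, and (\ref{eq:enum}) is the binomial theorem.

The theorem also limits the PL constant of the noisy training loss. Fix the $N$ inputs, let $\P$ be uniform on their indices, and suppose $r\le N$ and $p=\gamma/2>0$. By (\ref{eq:enum}) with $g_0=y$ and $z=(p/(1-p))^{N/r}$, the noisy labels are $\mu$-PL with probability at most $(1-p)^N(1+z)^r\le(1-p)^{N-r}$. So at any fixed positive noise level, their PL constant is at most $(1+o(1))G^2/N$ with high probability, whatever the constant of the clean labels.

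For a linear model, the PL condition forces the features to have rank at most $r$. The next example shows that Theorem~\ref{thm:cap} does not come from a rank bound in general.

\begin{prop}\label{prop}
For every integer $k\ge10$ there are a model and an input distribution with $G=1$ and $r=6k$ such that $\Cs$ contains at least $e^{r/48}$ labelings that are pairwise orthogonal on a common set of probability $1/22$.
\end{prop}

\subsection{The optimal rate for learning the clean labels}
\begin{thm}\label{thm:low}
Let $r\ge2$. There are a linear model satisfying Assumption~\ref{ass}(i) and a distribution $\P$ on a finite set such that $\Ls_b$ and all the losses $\Ls_g$ are $\mu$-strongly convex and $2\mu$-smooth with minimum zero, and the following holds. If $y$ is a uniformly random labeling, then for all $N$ and $\gamma$, every learner satisfies
\[
\E\rho(\yh,y)\ge\frac{e^{-u}}{38\sqrt{1+u}},\qquad
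\Pr(\yh=y)\le\exp\Big(-\frac{re^{-u}}{38\sqrt{1+u}}\Big),
\]
even if it knows $\P$.
\end{thm}

\begin{thm}\label{thm:up}
Under Assumption~\ref{ass} with $r\ge2$, let $\yh$ be a member of $\Cs$ that disagrees with the fewest training labels. Then for all $N$ and $\gamma$,
\[
\E\rho(\yh,y)\le e^{1-u},\qquad \Pr(\yh\ne y)\le re^{1-u}.
\]
\end{thm}
\noindent{\bf Remark.} Theorem~\ref{thm:up} involves neither smoothness, nor the dimension, nor $F$. Both theorems transfer to the square loss up to a factor of two. Indeed $\Ls_a(\theta)\ge\frac12\rho(\mathrm{sign}f(\cdot;\theta),y)$. In the other direction $\inf\Ls_{\yh}=0$ for $\yh\in\Cs$, so fitting $\yh$ brings $\Ls_a$ arbitrarily close to $2\rho(\yh,y)$.

SGD on the raw labels does not attain this rate, nor does it attain (\ref{eq:old}). In the cube example after Theorem~\ref{thm:cap}, start at $\theta_0=0$ with step size $\eta\le1/\mu$. During the first epoch, $\E f(j;\theta_t)=(1-\gamma)(1-(1-\eta\mu)^t)y(j)$, and hence $\E\Ls_a(\theta_t)\ge\gamma^2/2$. So Theorem~1 of \citet{xu} needs a correction. One may divide the labels by $1-\gamma$, which makes the stochastic gradient unbiased for $\Ls_a$, as in \citet{natarajan}.

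\medskip
The learner in Theorem~\ref{thm:up} needs $\P$ in order to know $\Cs$. If the clean loss is smooth, the training inputs can replace this knowledge.

\begin{thm}\label{thm:unk}
Under Assumption~\ref{ass} with $r\ge2$, suppose that $\nabla\Ls_a$ is $L$-Lipschitz, and let $0<\eps\le1/10$. There is a number $N_0$, bounded by a universal polynomial in $r$, $L/\mu$, $F$ and $1/\eps$, such that for $N\ge N_0$ the following can be done knowing only $f,\theta_0,G,F,\mu,L$ and $\gamma$.
\begin{itemize}
\item[(a)] From at most $\eps N$ inputs and no labels, one can construct a list that, with probability at least $1-e^{-\sqrt N}$, contains $y$ and has at most $2^{r/(1-\eps)^2}$ members.
\item[(b)] From the $N$ noisy examples, one can construct $\yh$ of the form $\mathrm{sign}f(\cdot;\theta)$ with
\[
\E\rho(\yh,y)\le4e^{-(1-5\eps)u},\qquad\Pr(\yh\ne y)\le4re^{-(1-5\eps)u}.
\]
\end{itemize}
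\end{thm}
\noindent{\bf Remark.} In (\ref{eq:old}), the condition number $L/\mu$ multiplies the cost of the noise. Here it enters only through $N_0$, which is independent of $\gamma$ and $d$. Part (a) explains why. The inputs alone determine $y$ up to about $r$ bits, and for this purpose a corrupted example is as useful as a clean one.

\subsection{Phase transition for exact recovery}
\begin{cor}\label{cor}
Fix $c\in(0,1)$ and let $r\to\infty$, with $N$ and $\gamma$ depending on $r$. If $NI\ge(1+c)r\log r$, the learner of Theorem~\ref{thm:up} has $\Pr(\yh=y)\to1$, uniformly over all problems satisfying Assumption~\ref{ass}. If $NI\le(1-c)r\log r$, every learner has $\Pr(\yh=y)\to0$ on the example of Theorem~\ref{thm:low}.
\end{cor}
\noindent{\bf Remark.} The corollary follows by substituting $NI/r\le u\le NI/(r-1)$ in the two theorems. For $N\ge r\log r$, the critical noise level is
\[
\gamma_c=1-\sqrt{a(2-a)},\qquad a=\frac{r\log r}{N}.
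\]
By Theorem~\ref{thm:unk} with $(1-5\eps)(1+c)>1$, the threshold is the same for smooth problems with unknown $\P$, provided $N\ge N_0$.

\section{Proofs}
Rescaling $\theta$ changes $(G,\mu,L)$ into $(1,1/r,L/G^2)$. We therefore assume $G=1$ and $\mu=1/r$.

\subsection{Proof of Theorem~\ref{thm:cap}}
For a finitely supported law $\pi$ on labelings, define
\[
V(\pi)=\E_x\big[\Var_{g\sim\pi}\,g(x)\big],\qquad
Q(\pi)=\sup_{\phi}\Var_{g\sim\pi}\big(\E_x[g(x)\phi(x)]\big),
\]
where $\phi$ ranges over measurable maps from $\X$ to the unit ball of $\R^d$. Call a set of labelings \emph{$r$-coherent} if $Q(\pi)\ge V(\pi)/r$ for every finitely supported law $\pi$ on it. The theorem follows from two lemmas.

\begin{lem}
$\Cs$ is $r$-coherent.
\end{lem}
\begin{proof}
Consider the mixture $\Ls_\pi=\E_{g\sim\pi}\Ls_g$. With $\phi=\nabla f(\cdot;\theta)$ we have $\nabla\Ls_g(\theta)=\E_x[f\phi]-\E_x[g\phi]$, and the first term does not depend on $g$. Hence, for any $\pi$ and $\theta$,
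\begin{equation}\label{eq:mix}
Q(\pi)\ge\E_{g\sim\pi}\|\nabla\Ls_g(\theta)\|^2-\|\nabla\Ls_\pi(\theta)\|^2,
\qquad 2\Ls_\pi(\theta)\ge V(\pi).
\end{equation}
The second inequality holds because the mean minimizes squared error. If $\pi$ is supported on $\Cs$, the PL inequalities give $Q(\pi)\ge V(\pi)/r-\|\nabla\Ls_\pi(\theta)\|^2$. For $\delta>0$, take $\theta$ to minimize the coercive $C^1$ function $\Ls_\pi(\theta)+\delta\sqrt{1+\|\theta\|^2}$. Then $\|\nabla\Ls_\pi(\theta)\|\le\delta$. Let $\delta\to0$.
\end{proof}

\begin{lem}\label{lem:ent}
Every $r$-coherent set satisfies all the conclusions of Theorem~\ref{thm:cap}.
\end{lem}
\begin{proof}
Fix a finite subset and a number $r'>r$. Let $\pi$ maximize the continuous function
\[
\Phi(\pi)=H(\pi)-r'\E_x[H(g(x))]
\]
over laws on this subset. We claim that $\pi$ is a point mass. If not, then $V=V(\pi)>0$. Let $\bar g=\E_\pi g$. By coherence there is a $\phi$ such that the centered vector $Z(g)=\E_x[(g-\bar g)\phi]$ has $v:=\E_\pi\|Z\|^2>V/r'$. Put $c(x)=\E_\pi[g(x)Z(g)]\in\R^d$. Then $v=\E_x\langle c(x),\phi(x)\rangle$ and $V=\E_x[1-\bar g(x)^2]$, so Cauchy--Schwarz gives
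\begin{equation}\label{eq:cs}
v^2\le\big(\E_x\|c(x)\|\big)^2\le V\cdot\E_x\frac{\|c(x)\|^2}{1-\bar g(x)^2}.
\end{equation}
Inputs with $|\bar g(x)|=1$ have $c(x)=0$ and are omitted, here and below.

For each coordinate $j$ and small $|t|$, the formula $\pi_{j,t}(g)=\pi(g)(1+tZ_j(g))$ defines a law with the same support as $\pi$. Under it, $g(x)$ has mean $\bar g(x)+tc_j(x)$. The second derivative of $H(\pi_{j,t})$ at $t=0$ is $-\E_\pi Z_j^2$. The entropy of a sign with mean $a$ has second derivative $-1/(1-a^2)$ in $a$. We may differentiate under $\E_x$, since it is a finite sum over sign patterns. By (\ref{eq:cs}),
\[
\sum_{j=1}^d\frac{d^2}{dt^2}\Phi(\pi_{j,t})\Big|_{t=0}
=-v+r'\E_x\frac{\|c(x)\|^2}{1-\bar g(x)^2}
\ge-v+\frac{r'v^2}{V}>0.
\]
This contradicts maximality. So $\pi$ is a point mass and $\max\Phi=0$. Letting $r'\downarrow r$ proves (\ref{eq:ent}) for finitely supported laws.

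Uniform laws show that every finite subset, and hence the whole set, has at most $2^r$ members. The uniform law on two members gives $\log2\le r\rho(g,g')\log2$, which is the separation. Finally, let $S$ be the sum in (\ref{eq:enum}). Take $\pi(g)=z^{r\rho(g,g_0)}/S$ and $p_x=\pi\{g:g(x)\ne g_0(x)\}$. With $h$ the binary entropy,
\[
\log S=H(\pi)+r\E_x[p_x]\log z\le r\,\E_x\big[h(p_x)+p_x\log z\big]\le r\log(1+z),
\]
because $\max_p\{h(p)+p\log z\}=\log(1+z)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
As in the examples of \citet{malach}, one part of the input space reveals the target and another part carries orthogonal functions. By greedy packing and Hoeffding's inequality, there is a set $\mathcal S\subset\{\pm1\}^k$ of size at least $e^{k/8}$ whose pairwise Hamming distances are at least $k/4$. Its Euclidean distances are then at least $\sqrt k$.

Let $p=1/22$. With probability $1-p$ the input is a uniform index $j\le k$, and with probability $p$ it is a uniform vector $w\in\{\pm1\}^{\mathcal S}$. Define
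\[
f(j;\theta)=\theta_j,\qquad
f(w;\theta)=\sum_{\sigma\in\mathcal S}w_\sigma\Big(1-\frac{4\|\theta-\sigma\|^2}{k}\Big)_+^2 .
\]
The supports of the summands have disjoint interiors, so
\[
\|\nabla f(w;\theta)\|^2\le\frac{64}{k}\max_{0\le s\le1}s^2(1-s^2)^2\le\frac{10}{k}\le1.
\]
For $\sigma\in\mathcal S$, the labeling $g=f(\cdot;\sigma)$ has $g(j)=\sigma_j$ and $g(w)=w_\sigma$. These labelings are orthogonal on the second part. With $D=\|\theta-\sigma\|$,
\[
2\Ls_g(\theta)\le\frac{(1-p+10p)D^2}{k}\le\frac{3D^2}{2k},\qquad
\|\nabla\Ls_g(\theta)\|\ge\frac{(1-p-10p)D}{k}=\frac{D}{2k}.
\]
Hence $g$ is $1/(6k)$-PL.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
Let $k=\lfloor r\rfloor$, $\X=\{1,\dots,k\}$ and $f(j;\theta)=\theta_j$. Give mass $1/r$ to each $j<k$. The remaining mass, placed on $k$, lies in $[1/r,2/r)$. All the losses have Hessian $\mathrm{diag}(\P(j))$ and minimum zero, as required. Note that $k-1\ge r/3$.

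Given the data, the labels $y(j)$ are independent. The Bayes rule for both criteria is therefore the majority vote at each $j$, with ties broken by fair coins. Let $p_*$ be its error probability at an index $j<k$. We claim that
\begin{equation}\label{eq:pstar}
p_*\ge\frac{e^{-u}}{4\pi\sqrt{1+u}}.
\end{equation}
If $\gamma=0$, then $p_*=e^{-u}/2$. Otherwise $p_*=\Pr(S<0)+\frac12\Pr(S=0)$, where $S$ is a sum of $N$ independent steps. Each step is $+1$ with probability $a=(2-\gamma)/(2r)$, is $-1$ with probability $b=\gamma/(2r)$, and is $0$ otherwise. Put
\[
t=\tfrac12\log(a/b),\qquad B=1-1/r+2\sqrt{ab}=1-I/r,\qquad\nu=2\sqrt{ab}/B .
\]
Then $B\ge1/2$, and $\nu\le1/2$ because $2\sqrt{ab}\le1/r\le1-1/r$. Let $S'$ be the symmetric walk whose steps are $\pm1$ with probability $\nu/2$ each and $0$ otherwise. Comparing the probabilities of paths gives $\Pr(S=s)=B^Ne^{ts}\Pr(S'=s)$, so
\[
p_*=\tfrac12e^{-u}\,\E e^{-t|S'|}.
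\]
We have $\sqrt{ab}\,t^2\le\sqrt{ab}\,(2\cosh t-2)=(\sqrt a-\sqrt b)^2=I/r$, and thus $N\nu t^2/2\le2u$. If $\omega$ is a standard Cauchy variable, then $e^{-t|s|}=\E\cos(t\omega s)$. Using $\nu\le1/2$ and Bernoulli's inequality,
\[
\E e^{-t|S'|}=\E\big[(1-\nu(1-\cos t\omega))^N\big]\ge\E(1-2u\omega^2)_+
\ge\frac12\Pr\Big(|\omega|\le\frac1{2\sqrt u}\Big)\ge\frac1{\pi\sqrt{1+4u}} .
\]
The last step uses $\arctan s\ge s/\sqrt{1+s^2}$. This proves (\ref{eq:pstar}). The expected error is at least $(k-1)p_*/r\ge p_*/3$, and $12\pi<38$, which gives the first bound.

Let $N_j$ be the number of examples with input $j$. Given these counts, the votes succeed independently, with probabilities $\psi(N_j)$. The function $\psi$ is nondecreasing, since an extra observation cannot increase a Bayes risk. Multinomial counts are negatively associated~\citep{jp}, which implies $\E\prod_{j<k}\psi(N_j)\le\prod_{j<k}\E\psi(N_j)$. Hence $\Pr(\yh=y)\le(1-p_*)^{k-1}\le e^{-rp_*/3}$.
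\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
We use only that $\Cs$ is $r$-coherent and contains $y$. Let $\lambda=\sqrt{\gamma/(2-\gamma)}<1$. For a labeling $g$, define
\begin{equation}\label{eq:W}
W_i=\begin{cases}\lambda^{\yt_iy(x_i)}&\text{if }g(x_i)\ne y(x_i),\\1&\text{otherwise.}\end{cases}
\end{equation}
In the first case, $\E[W_i\mid x_i]=\sqrt{\gamma(2-\gamma)}=1-I$. If $g$ disagrees with no more training labels than $y$ does, then $\prod_iW_i\ge1$. For $g\in\Cs$, Markov's inequality therefore gives
\[
\Pr(\yh=g)\le(1-I\rho(g,y))^N\le(1-I/r)^{Nr\rho(g,y)}=e^{-ur\rho(g,y)}.
\]
The middle step is Bernoulli's inequality, which applies because $r\rho(g,y)$ is either zero or at least one. By Jensen's inequality and (\ref{eq:enum}) with $z=e^{1-u}$,
\[
e^{r\E\rho(\yh,y)}\le\sum_{g\in\Cs}e^{(1-u)r\rho(g,y)}\le(1+e^{1-u})^r\le\exp(re^{1-u}).
\]
This is the first bound. The second follows because $\yh\ne y$ implies $\rho(\yh,y)\ge1/r$.
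\end{proof}

\subsection{Proof of Theorem~\ref{thm:unk}}
\begin{proof}
We build a finite set of candidates from the inputs and prune it until it is coherent. We may assume $L,F\ge1$. All auxiliary parameters that do not involve $N$ are bounded, together with their reciprocals, by polynomials in $r,L,F,1/\eps$. Each condition that we impose on $N$ then holds beyond a polynomial $N_0$. Whenever a procedure has nothing to choose from, it returns $\mathrm{sign}f(\cdot;\theta_0)$.

\medskip\noindent\emph{Step 1: a wrong classifier is wrong on a large set.}
Write $R_\theta=f(\cdot;\theta)-y$ and $g_\theta=\mathrm{sign}f(\cdot;\theta)$, with $\mathrm{sign}\,0=1$. Then
\begin{equation}\label{eq:norms}
\|R_\theta\|_2/\sqrt r\le\|\nabla\Ls_a(\theta)\|\le\|R_\theta\|_1,\qquad
\|R_\theta\|_\infty\le\sqrt r\,\|R_\theta\|_2 .
\end{equation}
The first two inequalities are the PL condition and $\|\nabla f\|\le1$. The third comes from the usual proof of quadratic growth~\citep{karimi}. Along the gradient flow from $\theta$, the quantity $\sqrt{2\Ls_a}$ decreases at a rate of at least $\|\nabla\Ls_a\|/\sqrt r$. So the flow has length at most $\sqrt r\|R_\theta\|_2$ and converges to a zero of $\Ls_a$. There $f=y$ almost everywhere, and $f$ is $1$-Lipschitz in $\theta$.

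Put $\zeta=\eps/(2r)$ and $q=(1-\eps)/r$. We claim that
\begin{equation}\label{eq:gap}
g_\theta\ne y\quad\Longrightarrow\quad\P(|R_\theta|>\zeta)\ge q .
\end{equation}
Indeed, $g_\theta\ne y$ gives $\|R_\theta\|_\infty\ge1$, so $\|R_\theta\|_2\ge1/\sqrt r$. If $p$ is the probability in (\ref{eq:gap}), then $\|R_\theta\|_2/\sqrt r\le\|R_\theta\|_1\le\zeta+\|R_\theta\|_2\sqrt p$. Hence $\sqrt p\ge(1-\eps/2)/\sqrt r$, as needed.

Call $\theta$ \emph{accurate} if $\|R_\theta\|_\infty\le\zeta$. Call it \emph{confident at $x$} if $\big||f(x;\theta)|-1\big|\le\zeta$, which can be checked without a label. Then $|R_\theta(x)|\le\zeta$ holds exactly when $\theta$ is confident at $x$ and $g_\theta(x)=y(x)$. Almost surely $|R_\theta(x_i)|\le\|R_\theta\|_\infty$ for all $i$ and all $\theta$ at once, since this holds for rational $\theta$ and both sides are continuous. Thus every accurate point is confident and correct at all training inputs.

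\medskip\noindent\emph{Step 2: candidates.}
Let $\alpha=\zeta\sqrt\eps\,r^{-3/2}$, $k=\lceil4LF^2/\alpha^2\rceil+1$ and $M=(4N+2)^k$. For $n\le N$, let $\Theta_n$ be the set of points reached from $\theta_0$ by at most $k$ moves of the form
\[
\theta\leftarrow\theta\pm(\alpha/L)\nabla f(x_i;\theta),\qquad i\le n.
\]
There are at most $(2n+1)^k\le2^{-k}M$ sequences of indices and signs. We claim that
\begin{equation}\label{eq:cand}
\Pr(\Theta_n\text{ contains no accurate point})\le M(1-q)^n .
\end{equation}
Suppose $\theta$ is not accurate. Then $\|\nabla\Ls_a(\theta)\|\ge\zeta/r$ by (\ref{eq:norms}). Let $v$ be the unit vector along this gradient. Since $\|R_\theta\|_2/\sqrt r\le\E_x[R_\theta\langle\nabla f,v\rangle]$, Cauchy--Schwarz gives $\E_x\langle\nabla f,v\rangle^2\ge1/r$. The variable $\langle\nabla f,v\rangle^2$ is at most one, so it is at least $\eps/r$ with probability at least $q$. Call such an input useful. It has $|\langle\nabla f,\nabla\Ls_a\rangle|\ge\alpha$, so by smoothness one of its two moves lowers $\Ls_a$ by at least $\alpha^2/(2L)$.

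Now scan $x_1,\dots,x_n$ in order, make this move at each useful input, and stop on reaching an accurate point. Since $\Ls_a(\theta_0)\le2F^2$, fewer than $k$ moves are made. A union bound over the positions of the moves shows that the scan fails with probability at most $(n+1)^k(1-q)^{n-k}$. As $q\le1/2$, this proves (\ref{eq:cand}).

\medskip\noindent\emph{Step 3: the pruning procedure.}
Set
\[
\beta=\frac{\eps}{7r},\qquad\xi=\frac{\beta^2}{8L},\qquad K=\lceil\beta^{-4}\rceil,\qquad T=\Big\lceil\frac{2LF^2}{\beta^2}\Big\rceil,\qquad B=F+1+\frac{T\beta}{L}.
\]
Let $n=\lfloor\eps N/2\rfloor$ and form $\Theta_n$. Split the next $n$ inputs into $T+2$ blocks of size $b=\lfloor n/(T+2)\rfloor$, numbered $-1,0,\dots,T$.

Keep the points of $\Theta_n$ that are confident at every input of block $-1$. Among their labelings $g_\theta$, choose a maximal set $\Ds_0$ whose pairwise empirical distances on that block are at least $1/(4r)$.

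For each $K$-tuple from $\Ds_0$, with repetitions allowed, let $\pi$ be its empirical law and run the following path from $\vartheta_0=\theta_0$. For $0\le t\le T$, use block $t$ to estimate $\Ls_g(\vartheta_t)$ and $\nabla\Ls_g(\vartheta_t)$ by sample averages, for each $g$ in the tuple. For $t<T$, let $\vartheta_{t+1}=\vartheta_t+\Delta_t$, where $\Delta_t$ has length $\beta/L$ and points against the estimate of $\nabla\Ls_\pi(\vartheta_t)$. If that estimate vanishes, use a fixed direction. For $t<T$ and $g$ in the tuple, consider
\begin{align*}
A&=\tfrac2r\Ls_g(\vartheta_t)-\|\nabla\Ls_g(\vartheta_t)\|^2,\\
A'&=\Ls_g(\vartheta_{t+1})-\Ls_g(\vartheta_t)-\langle\nabla\Ls_g(\vartheta_t),\Delta_t\rangle-\tfrac L2\|\Delta_t\|^2 .
\end{align*}
These measure violations of the PL condition and of smoothness. Reject $g$ if the plug-in estimate of $A$ or $A'$ exceeds $\xi$ for some $t$ and some tuple containing $g$. The list $\Ds$ consists of the members of $\Ds_0$ that are never rejected. No label has been used.

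Let $\mathcal E$ be the event that $\Theta_n$ contains an accurate point and that every sample average above is within $\xi/(3B)$ of its mean. This includes the frequencies of confidence and of pairwise disagreement on block $-1$, for all points of $\Theta_n$. There are at most $M+M^2+2K(T+1)M^K$ averages. Given the earlier inputs, each has $b$ independent terms of norm at most $B^2$, because $|f-g|\le B$ along the paths.

We use Hoeffding's inequality in Hilbert space~\citep{pinelis}: the average of $b$ independent centered vectors of norm at most $c$ has norm above $s$ with probability at most $2e^{-bs^2/(2c^2)}$. Here $b$ grows linearly in $N$, while $\log M=k\log(4N+2)$. A union bound and (\ref{eq:cand}) give $\Pr(\mathcal E)\ge1-e^{-\sqrt N}$ for $N\ge N_0$.

\medskip\noindent\emph{Step 4: on $\mathcal E$, the list contains $y$ and is coherent.}
A point that is kept fails to be confident on a set of probability at most $\xi$. By (\ref{eq:gap}), its labeling either equals $y$ or is at distance at least $q-\xi\ge1/(2r)$ from $y$. An accurate point is kept, and $\xi\le1/(8r)$. So by maximality some member of $\Ds_0$ is within $3/(8r)$ of $y$, and therefore equals $y$. Also, distinct members of $\Ds_0$ are at distance at least $1/(8r)$.

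The estimates of $A$ and $A'$ have error at most $\xi$. For $g=y$ we have $A,A'\le0$, so $y\in\Ds$. For every $g\in\Ds$ we have $A,A'\le2\xi$.

First let $\pi$ be the empirical law of a $K$-tuple from $\Ds$. Averaging $A'\le2\xi$ over the tuple gives
\[
\Ls_\pi(\vartheta_{t+1})-\Ls_\pi(\vartheta_t)
\le-\frac\beta L\big(\|\nabla\Ls_\pi(\vartheta_t)\|-2\xi\big)+\frac{\beta^2}{2L}+2\xi
\le-\frac\beta L\big(\|\nabla\Ls_\pi(\vartheta_t)\|-\beta\big).
\]
Since $\Ls_\pi\ge0$ and $\Ls_\pi(\theta_0)\le2F^2$, some $t<T$ has $\|\nabla\Ls_\pi(\vartheta_t)\|\le2\beta$. At that point, (\ref{eq:mix}) and $A\le2\xi$ give $Q(\pi)\ge V(\pi)/r-5\beta^2$.

Next let $\pi$ be any law on $\Ds$, and let $\widehat\pi$ be the empirical law of $K$ independent draws from it. Write $\Sigma_\pi(x,x')=\mathrm{Cov}_\pi(g(x),g(x'))$. For each pair $x,x'$, the expectation of $|\Sigma_{\widehat\pi}-\Sigma_\pi|$ is at most $3/\sqrt K$. Moreover,
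\[
V(\pi)=\E_x\Sigma_\pi(x,x),\qquad
Q(\pi)=\sup_\phi\E_{x,x'}\big[\Sigma_\pi(x,x')\langle\phi(x),\phi(x')\rangle\big].
\]
So replacing $\pi$ by $\widehat\pi$ changes each of $V$ and $Q$ by at most $3/\sqrt K\le3\beta^2$ in expected absolute value. It follows that
\[
Q(\pi)\ge V(\pi)/r-11\beta^2\ge V(\pi)/r-\eps^2/(4r^2).
\]

It remains to make this error multiplicative. Let $s=1-\max_g\pi(g)$. Two independent draws $g,g'$ differ with probability at least $s$, so $V(\pi)=2\E\rho(g,g')\ge s/(4r)$. If $s\ge\eps$, we obtain
\begin{equation}\label{eq:spread}
Q(\pi)\ge(1-\eps)V(\pi)/r.
\end{equation}
If $0<s<\eps$, write $\pi=\pi_s=(1-s)\delta_{g_0}+s\pi'$, where $g_0$ is the heaviest atom, and define $\pi_\eps$ with the same $g_0$ and $\pi'$. For any vector function $Z$ of $g$, put $D=Z(g)-Z(g_0)$. Then $s^{-1}\Var_{\pi_s}Z=\E_{\pi'}\|D\|^2-s\|\E_{\pi'}D\|^2$, and consequently
\[
s^{-1}\Var_{\pi_s}Z\ \ge\ \eps^{-1}\Var_{\pi_\eps}Z\ \ge\ (1-\eps)s^{-1}\Var_{\pi_s}Z .
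\]
Use the first inequality for $Q$, then (\ref{eq:spread}) for $\pi_\eps$, and then the second inequality for $V$. This yields $Q(\pi)\ge(1-\eps)^2V(\pi)/r$. The case $s=0$ is trivial. Thus $\Ds$ is $r'$-coherent with $r'=r/(1-\eps)^2$, and Lemma~\ref{lem:ent} proves (a).

\medskip\noindent\emph{Step 5: using the labels.}
For $0\le a\le1/2$ and $0\le s\le1$, we have $\log(1+sa/(1-a))\le2sa\le-2s\log(1-a)$. Hence
\begin{equation}\label{eq:log}
-\log(1-(1-s)a)\ge-(1-2s)\log(1-a).
\end{equation}

\emph{Case I: $u<\sqrt N$.} At least $(1-\eps)N$ examples are independent of $\Ds$. Return the member of $\Ds$ that disagrees with the fewest of their labels. On $\mathcal E$, the proof of Theorem~\ref{thm:up} applies with $r'$ in place of $r$. By (\ref{eq:log}), its exponent is at least $(1-\eps)(1-4\eps)u\ge(1-5\eps)u$. The event $\mathcal E$ fails with probability at most $e^{-u}$. Both bounds in (b) follow, since $e+1\le4$ and $er'+1\le4r$.

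\emph{Case II: $u\ge\sqrt N$.} Among the points of $\Theta_N$ that are confident at all $N$ inputs, choose one whose labeling disagrees with the fewest training labels, and return that labeling. Fix a sequence of indices and signs, and condition on the at most $k$ inputs that it uses. This determines its endpoint $\theta$. Suppose $g_\theta\ne y$. Define $W_i$ by (\ref{eq:W}) with $g=g_\theta$, but set $W_i=0$ if $\theta$ is not confident at $x_i$.

The $W_i$ are conditionally independent. Their means are at most $1$ at the used indices, and at most $1-qI$ at the others, by (\ref{eq:gap}). If $\Theta_N$ contains an accurate point and $\theta$ is chosen, then $\prod_iW_i\ge1$. This has conditional probability at most $(1-qI)^{N-k}\le2^k(1-qI)^N$. Summing over sequences and using (\ref{eq:cand}) and (\ref{eq:log}),
\[
\Pr(\yh\ne y)\le2M(1-qI)^N\le2Me^{-(1-2\eps)u}.
\]
For $N\ge N_0$ we have $\log(2M)\le\eps\sqrt N\le\eps u$. So this probability is at most $e^{-(1-3\eps)u}$, which implies both bounds in (b).
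\end{proof}

\section{Conclusions}
With bounded model gradients, the PL condition limits how much there is to learn: it leaves at most $G^2/\mu$ bits of the clean labeling undetermined. As a result, the Boolean cube is the hardest problem up to lower-order factors, the optimal error is exponentially small in $(1-\gamma)^2N\mu/G^2$, and exact recovery has a sharp threshold in $\gamma$. These are statistical results. Our learners search over large sets of labelings, and we do not know whether an efficient method attains the same exponent. We also leave open the smallest possible $N_0$ when the input distribution is unknown.

\end{document}
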